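# Noisy synapses and unequal learning rates make the p-delta rule converge

Claude

*Autonomous unpublished manuscript*

## Abstract

A single perceptron learns every classification that it can represent with a margin, whatever its initial weights and whatever the order of the examples. We prove a theorem of this kind for parallel perceptrons (committee machines) trained by the p-delta rule of Auer, Burgsteiner and Maass. Under this rule a layer of hard threshold gates receives no feedback except one common signal with three values. We keep the update formula and add two features: the weights are noisy, and the learning rates differ widely from gate to gate. For suitable parameters, a large parallel perceptron then does nearly as well as the best parallel perceptron of any size whose gates have a clear margin. This holds from all initial weights, even if the examples are chosen by an adversary who sees the weights. If the weights change only after errors, every continuous function can be learned to any accuracy with finitely many errors.

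The proof rests on a general theorem about non-convex losses: a population of noisy gradient learners whose rates are spread over many octaves has arbitrarily small average regret against the global minimum. We show that this can fail for equal rates. The constants in these results are not explicit. For strong noise we prove a second convergence theorem with polynomial bounds. It implies that a majority of $k$ perceptrons with margin $\gamma_*$ in dimension $d$ is learned, from any initial weights, with an expected number of $(2k)^{O(1/\gamma_*)}\log d$ errors.

*Keywords:* Parallel perceptrons; Committee machines; Parallel delta rule; Convergence theorem; Non-convex online learning; Synaptic noise

## 1. Introduction

The perceptron convergence theorem (Novikoff, 1962) needs no assumption about the initial weights or the statistics of the examples. It only asks that a solution with a margin exists. For a layer of perceptrons that decide by voting, training procedures have been known almost as long (Nilsson, 1965), but they came without such a guarantee.

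Among these procedures the p-delta rule of Auer, Burgsteiner, and Maass (2008) is especially economical. Each perceptron is told only whether the joint output was too small, too large, or acceptable. Auer et al. proved that the networks are universal approximators, and found the rule competitive in experiments. They also identified an error function whose gradient the rule follows. But this function jumps when the common signal changes, so it does not yield convergence. In fact the deterministic rule cannot converge from every start, since perceptrons with equal weights remain equal forever. Whether the rule can learn what the networks can represent was left open.

We show in this article that it can, provided that the weights are noisy and the learning rates are sufficiently diverse. The argument has two parts.

The first part concerns noisy gradient descent in general. The *regret* of a learner is the amount by which its average loss exceeds that of the best fixed weight vector in hindsight. An environment can keep a noisy learner in a bad local minimum by changing the losses at the pace at which the learner moves. We prove that this is the only obstacle. Much faster changes average out, and much slower changes leave time to reach equilibrium. Since a bounded sequence cannot fluctuate strongly on all time scales, most members of a population with widely spread rates have small regret.

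The second part uses the margin term of the p-delta rule. If this term has a large weight, then small regret of the individual perceptrons forces the vote to be correct. Thus no further credit assignment is needed.

We are not aware of an earlier convergence theorem for the p-delta rule. Related rules for threshold gates have been analyzed for Gaussian inputs (Yin et al., 2019; Jeong, Xin, & Yin, 2025), and near a random initialization (Eilers, Memmesheimer, & Goedeke, 2024). Noisy training of wide networks of smooth gates converges globally for a fixed distribution of examples (Mei, Montanari, & Nguyen, 2018; Chizat, 2022; Nitanda, Wu, & Suzuki, 2022). Those proofs use a decreasing free energy, which is not available here.

For changing data, Chen, Minasyan, Lee, and Hazan (2021) bound the regret against networks close to the initialization. The closest work is that of Bayraktar, Han, and Zhang (2026), who study noisy online training with a common rate. They obtain bounded cumulative regret under displacement convexity, and bounds that grow linearly with time in the non-convex case. For general non-convex losses, small regret has been achieved by maintaining a density on the whole parameter space (Krichene, Balandat, Tomlin, & Bayen, 2015), or by calling a global optimizer (Suggala & Netrapalli, 2020). Gradient methods have been analyzed for a weaker, local notion of regret (Hazan, Singh, & Zhang, 2017).

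The fact that every bounded sequence is nearly stationary on most time scales is not new. It underlies the prediction methods of Drucker (2013) and Qiao and Valiant (2019). Players with separated learning rates occur in Leslie and Collins (2003). Learners on geometrically spaced time scales are central to the swap regret algorithms of Peng and Rubinstein (2024) and Dagan, Daskalakis, Fishelson, and Golowich (2024). There each learner has small regret to begin with, whereas here no single learner has such a guarantee.

The generality of our main theorem has a price: its proof uses compactness, and the required sizes and times are very large. We therefore add a second theorem, for strong noise and a common rate, whose bounds are polynomial in a norm of the target function.

Section 2 describes the rule, and Section 3 contains the general theorem on regret. In Section 4 we apply it to the p-delta rule and show that equal rates do not suffice. The polynomial bounds are proved in Section 5.

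## 2. The noisy p-delta rule

### 2.1. The network and the rule

Let $d\ge3$, let $S$ be the unit sphere in $\mathbb R^d$, and let $\sigma$ be the uniform distribution on $S$. Inputs $z$, including a possible bias coordinate, are scaled to lie in $S$. This changes no output. A perceptron with weight vector $\alpha\in S$ outputs $f_z(\alpha)=\operatorname{sgn}(\alpha\cdot z)$, where $\operatorname{sgn}(0)=1$. The *vote* of a parallel perceptron with weights $\alpha_1,\dots,\alpha_n$ is

$$F(z)=\frac1n\sum_{i=1}^n f_z(\alpha_i).$$

For classification the output is $\hat o=\operatorname{sgn}F(z)$, and the targets $o$ are $\pm1$. For regression the output is $\hat o=\operatorname{clip}(F(z)/r)$, and $o\in[-1,1]$. Here $\operatorname{clip}$ truncates to $[-1,1]$, and $r\in(0,1]$ is the ratio $\rho/n$ of Auer et al.

Fix an accuracy $\varepsilon\in[0,1]$. For an example $(z,o)$, the real values of the vote that give $|\hat o-o|\le\varepsilon$ form an interval $I$. The common signal is $e=+1$ if the vote lies below $I$, $e=-1$ if it lies above $I$, and $e=0$ otherwise. A step with $e\ne0$ is an *error*. The rule is shown in Fig. 1.

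> For $i=1,\dots,n$:
>
> (a) $\alpha_i\leftarrow\alpha_i+\eta_i\,g_e(\alpha_i\cdot z)\,z$, where
> $$g_e(u)=\begin{cases}e&\text{if }\operatorname{sgn}u=-e,\\ \mu\operatorname{sgn}u&\text{if }\operatorname{sgn}u\ne-e\text{ and }|u|<\gamma,\\ 0&\text{otherwise.}\end{cases}$$
>
> (b) $\alpha_i\leftarrow\alpha_i/\|\alpha_i\|$.
>
> (c) $\alpha_i$ performs an independent Brownian motion on $S$ for time $T\eta_i$.

Fig. 1. The noisy p-delta rule. Steps (a) and (b), with equal rates $\eta_i$, are the rule of Auer et al. (2008).

The parameters are the margin $\gamma\in(0,1)$, its weight $\mu>0$, the noise level $T>0$, and the rates $\eta_i$. We always assume $\eta_i\max(1,\mu)\le1/2$. Brownian motion has the spherical Laplacian $\Delta$ as its generator. The *error-driven* version of the rule skips all three steps when $e=0$.

Steps are numbered $t=0,1,\dots$, and $F_t$ is the vote before step $t$. By an *arbitrary sequence* we mean one whose $t$-th element may be random and may depend on the whole past, including the current weights. Only the future noise is unknown to it.

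### 2.2. Some facts about the sphere

We write $\nabla$ for the gradient along $S$, and put $P_t=e^{t\Delta}$ and $K=d-2$. For smooth $\psi$ and bounded measurable $\phi$,

$$|\nabla P_t\psi|\le P_t|\nabla\psi|,\qquad \|\nabla P_t\phi\|_\infty\le\Gamma(t)\|\phi\|_\infty,\qquad \Gamma(t):=\sqrt{\frac{K}{e^{2Kt}-1}}. \tag{1}$$

These are the standard gradient bounds for Ricci curvature $K$ (Bakry, Gentil, & Ledoux, 2014, Chapters 3 and 4). The density of $\alpha\cdot z$ under $\sigma$ is at most $\sqrt{d/(2\pi)}$, so

$$\sigma\{\alpha:|\alpha\cdot z|<w\}\le w\sqrt d. \tag{2}$$

Inner products and unmarked norms of functions on $S$ refer to $L^2(\sigma)$. Let $\mathcal H_B$ be the class of functions $h(z)=\langle f_z,a\rangle$ with $\|a\|\le B$. One may always take $a$ to be odd.

**Lemma 2.1.** *For $w\in S$ and odd $j$, the function $z\mapsto(w\cdot z)^j$ belongs to $\mathcal H_{2j}$.*

**Proof.** We have $\langle f_z,f_{z'}\rangle=\frac2\pi\arcsin(z\cdot z')=\sum_{l\text{ odd}}c_l(z\cdot z')^l$, with $c_l\ge 2/(\pi l^2)$. Hence every finite linear combination satisfies

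$$\Big\|\sum_it_if_{z_i}\Big\|^2=\sum_{l\text{ odd}}c_l\Big\|\sum_it_iz_i^{\otimes l}\Big\|^2\ge \frac1{(2j)^2}\Big(\sum_it_i(w\cdot z_i)^j\Big)^2 .$$

Thus $f_z\mapsto(w\cdot z)^j$ extends to a linear functional of norm at most $2j$. The Riesz representation theorem provides $a$. ■

## 3. Unequal learning rates remove the regret of noisy gradient descent

Let $\Omega$ be a compact metric space. Let the loss $\ell:S\times\Omega\to\mathbb R$ be continuous, and $G$-Lipschitz in its first argument. No convexity is assumed. Let $b:S\times\Omega\to\mathbb R^d$ be measurable with $\|b\|\le G$, and assume:

(G) For every $\omega$ and $\sigma$-almost every $\alpha$, the map $b$ is continuous at $(\alpha,\omega)$, and the component of $b(\alpha,\omega)$ tangent to $S$ is $-\nabla\ell(\alpha,\omega)$.

A *learner with rate* $\eta\le1/(2G)$ reacts to $\omega_t$ by adding $\eta\,b(\alpha_t,\omega_t)$ to its state $\alpha_t$. It then carries out steps (b) and (c) of Fig. 1. We consider $n$ learners that receive the same sequence $\omega_0,\omega_1,\dots$. The positive part of their average regret is

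$$\mathcal R=\Big(\frac1{nN}\sum_{i=1}^n\sum_{t<N}\ell(\alpha_{i,t},\omega_t)-\min_{\alpha\in S}\frac1N\sum_{t<N}\ell(\alpha,\omega_t)\Big)_+ .$$

We call the rates *$\xi$-spread* if they are all at most $\xi$ and no octave $(2^{-k-1},2^{-k}]$ contains more than $\xi n$ of them. The smallest rate is denoted by $\eta_{\min}$.

**Theorem 3.1.** *For every $\delta>0$ there is a $T_0>0$, and for every $T\in(0,T_0]$ there is a $\xi>0$, with the following property. If the rates are $\xi$-spread and $N\ge1/(\xi\eta_{\min})$, then $\mathbb E\,\mathcal R\le\delta$ for all initial states and arbitrary sequences $(\omega_t)$.*

**Proof.** We study the empirical distribution of a trajectory, as is usual in stochastic averaging (Kurtz, 1992). Let $X$ be the closure of the set of triples $(\alpha,\omega,b(\alpha,\omega))$. It is compact, and we write $(\alpha,\omega,v)$ for its points. For a probability measure $m$ on $X$, a smooth $\psi$ on $S$ and a continuous $\varphi:\Omega\to[-1,1]$, define

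$$W_m=\int\ell(\cdot,\omega)\,dm,\qquad \operatorname{Reg}(m)=\int\ell\,dm-\min_S W_m,$$

$$A_\psi(m)=\int\big(T\Delta\psi(\alpha)+v\cdot\nabla\psi(\alpha)\big)\,dm,\qquad C_{\psi,\varphi}(m)=\operatorname{Cov}_m\big(\psi(\alpha),\varphi(\omega)\big).$$

The numbers $A_\psi$ measure the distance from stationarity. The numbers $C_{\psi,\varphi}$ measure the dependence between learner and environment. Choose $T_0$ so that $T_0\log(1/c)\le\delta/8$, where $c$ is the measure of a spherical cap of radius $\delta/(8G)$. Fix $T\le T_0$.

*Step 1: If all $A_\psi(m)$ and $C_{\psi,\varphi}(m)$ vanish, then $\operatorname{Reg}(m)\le\delta/4$.*

We first show that the law of $\alpha$ under $m$ has a density in the Sobolev space $H^1$ (compare Bogachev & Röckner, 1995). Let $q_\tau$ be the smooth density obtained by applying $P_\tau$ to this law. For smooth $\psi$, the equation $A_{P_\tau\psi}(m)=0$ and (1) give

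$$T\int\nabla q_\tau\cdot\nabla\psi\,d\sigma=-T\int\Delta P_\tau\psi\,dm=\int v\cdot\nabla P_\tau\psi\,dm\le G\int|\nabla\psi|\,q_\tau\,d\sigma .$$

With $\psi=q_\tau$ we get $\|\nabla q_\tau\|\le(G/T)\|q_\tau\|$. Since $H^1$ embeds compactly in $L^2$, there is a constant $C$ with $\|q\|\le\frac{T}{2G}\|\nabla q\|+C\|q\|_{L^1}$ for all $q\in H^1$. Hence the $q_\tau$ are bounded in $H^1$. Letting $\tau\to0$ shows that $\alpha$ has a density $q\in H^1$.

Since the covariances vanish, $\alpha$ and $\omega$ are independent under $m$. By (G) and Fubini's theorem, $(\alpha,\omega)$ is then almost surely a point of continuity of $b$. At such a point the only possible value of $v$ is $b(\alpha,\omega)$. So the tangential part of $v$ is almost surely $-\nabla\ell(\alpha,\omega)$. With $W=W_m$, the equation $A_\psi(m)=0$ becomes

$$0=\int(T\nabla q+q\nabla W)\cdot\nabla\psi\,d\sigma=T\int e^{-W/T}\,\nabla(qe^{W/T})\cdot\nabla\psi\,d\sigma .$$

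This extends to all $\psi\in H^1$. As $W$ is Lipschitz, we may take $\psi=qe^{W/T}$, and we find that $q$ is proportional to $e^{-W/T}$. Therefore

$$\int\ell\,dm=\int Wq\,d\sigma=-T\log\int e^{-W/T}d\sigma-T\int q\log q\,d\sigma\le\min W+\frac\delta4 .$$

For the inequality, use $\int q\log q\,d\sigma\ge0$, and restrict the integral of $e^{-W/T}$ to the cap around a minimizer of $W$.

*Step 2: There are finitely many pairs $(\psi_j,\varphi_j)$ such that, for all $m$,*

$$\operatorname{Reg}(m)\le\frac\delta2+\sum_j\big(|A_{\psi_j}(m)|+|C_{\psi_j,\varphi_j}(m)|\big). \tag{3}$$

The probability measures on $X$ form a compact space under weak convergence, and all functionals in (3) are continuous on it. By Step 1, the compact set $\{\operatorname{Reg}\ge\delta/2\}$ is covered by the open sets $\{|A_\psi|+|C_{\psi,\varphi}|>0\}$. Take a finite subcover. The corresponding sum is bounded away from zero on this compact set. Since $\operatorname{Reg}$ is bounded, multiplying the $\psi_j$ by a large constant gives (3).

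From now on, constants in $O(\cdot)$ may depend on the objects fixed so far. They do not depend on the rates, on $n$, $N$ or $\xi$, or on the integer $R$ introduced next.

*Step 3: The regret of one learner is controlled by the fluctuations near its own time scale.*

Let $R\ge1$ and $\xi\le2^{-R}$. Consider a learner with $\eta\in(2^{-k-1},2^{-k}]$, so that $k\ge R$. Divide time into consecutive *long blocks* of length $L=2^{k+R}$, and these into *short blocks* of length $2^{k-R}$. Assume for now that $N$ is a multiple of the long block length of every learner.

Taylor expansion gives, for smooth $\psi$,

$$\mathbb E\big[\psi(\alpha_{t+1})-\psi(\alpha_t)\mid\text{past},\omega_t\big]=\eta\big(T\Delta\psi(\alpha_t)+b(\alpha_t,\omega_t)\cdot\nabla\psi(\alpha_t)\big)+O(\eta^2). \tag{4}$$

Applying (4) also to $\psi^2$ shows that the conditional variance of the increment is $O(\eta)$.

Let $m$ be the empirical distribution of $(\alpha_t,\omega_t,b(\alpha_t,\omega_t))$ over one long block. Summing (4) shows that $\eta L\,A_\psi(m)$ consists of a bounded term, a martingale of variance $O(\eta L)$, and a term $O(\eta^2L)$. Since $\eta L\ge2^{R-1}$ and $\eta\le2^{-R}$,

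$$\mathbb E|A_\psi(m)|=O(2^{-R/2}).$$

Let $\varphi^{(l)}_t$ be the average of the sequence $\varphi(\omega_0),\varphi(\omega_1),\dots$ over the dyadic block of length $2^l$ that contains $t$. Then

$$C_{\psi,\varphi}(m)=\frac1L\sum_t\psi(\alpha_t)\big(\varphi(\omega_t)-\varphi_t^{(k+R)}\big),$$

where $t$ runs over the long block. Replace $\psi(\alpha_t)$ by its value at the start of the short block containing $t$. Since $\eta2^{k-R}\le2^{-R}$, the expected absolute change is $O(2^{-R/2})$, by (4) and the variance bound. The first factor is now constant on short blocks, so $\varphi(\omega_t)$ can be replaced by $\varphi_t^{(k-R)}$ without changing the sum. Hence

$$\mathbb E|C_{\psi,\varphi}(m)|\le O(2^{-R/2})+\|\psi\|_\infty\,\mathbb E\,\frac1L\sum_t\big|\varphi_t^{(k-R)}-\varphi_t^{(k+R)}\big| .$$

An average of minima is at most the minimum of the average. So the regret of the learner over all $N$ steps is at most the average of $\operatorname{Reg}(m)$ over its long blocks. By (3), the positive part of this regret has expectation at most

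$$\frac\delta2+O(2^{-R/2})+O(1)\sum_j\mathbb E\,\big\|\varphi_j^{(k-R)}-\varphi_j^{(k+R)}\big\|_N, \tag{5}$$

where $\|\cdot\|_N$ is the root mean square over $t<N$.

*Step 4: Few time scales carry large fluctuations.*

Fix any realization of the sequence. Averaging over dyadic blocks of increasing lengths defines nested orthogonal projections. Therefore

$$\|\varphi^{(k-R)}-\varphi^{(k+R)}\|_N^2=\sum_{l=k-R}^{k+R-1}\|\varphi^{(l)}-\varphi^{(l+1)}\|_N^2,\qquad \sum_l\|\varphi^{(l)}-\varphi^{(l+1)}\|_N^2\le1 .$$

Each $l$ occurs in the first sum for at most $2R$ octaves, hence for at most $2R\xi n$ learners. By the Cauchy–Schwarz inequality, the average of $\|\varphi^{(k-R)}-\varphi^{(k+R)}\|_N$ over the learners is at most $\sqrt{2R\xi}$. This holds for every realization, so it does not matter how the sequence depends on the learners.

Finally, no long block is longer than $2^R/\eta_{\min}\le2^R\xi N$. We can therefore arrange the divisibility assumed in Step 3 by dropping a fraction at most $2^R\xi$ of the steps. Averaging (5) over the learners gives

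$$\mathbb E\,\mathcal R\le\frac\delta2+O\big(2^{-R/2}+\sqrt{R\xi}+2^R\xi\big).$$

Choose first $R$ large and then $\xi$ small. ■

**Remark 3.2.** (a) Let $L\ge2/\xi$ be an integer. For any $n\ge L$, assigning the rates $2^{-L-1},\dots,2^{-2L}$ cyclically gives a $\xi$-spread population. One may then take $N=L4^L$, which does not depend on $n$.

(b) If the sequence is fixed in advance, the learners do not interact. Hence a *single* learner that draws its rate uniformly from these $L$ values has expected regret at most $\delta$. It stores one weight vector and evaluates one gradient per step.

(c) The theorem also covers networks $\hat y=\frac1n\sum_i\phi(\alpha_i,z)$ of smooth gates, trained by noisy stochastic gradient descent on convex losses $L_t$ with $|L_t'|\le1$. Take $\omega_t=(z_t,L_t'(\hat y_t))$ and $\ell(\alpha,(z,c))=c\,\phi(\alpha,z)$. By convexity, the average loss exceeds that of the best such network of any width by at most $\mathcal R$.

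## 4. The p-delta rule learns what parallel perceptrons can represent

### 4.1. Competing with the best network

A *teacher* is a probability distribution $\nu^*$ on $S$. Every parallel perceptron, of any size, defines one. The vote of the teacher and the fraction of its perceptrons inside the margin are

$$F^*(z)=\int f_z\,d\nu^*,\qquad \chi(z)=\nu^*\{\alpha:|\alpha\cdot z|<\gamma\}.$$

We measure the loss of a vote by its distance from the acceptable interval $I$. For regression with $r=1$, this distance is $(|\hat o-o|-\varepsilon)_+$.

**Theorem 4.1.** *Fix $d$, $\gamma$, $\mu$ and $\delta>0$. For every sufficiently small $T>0$ there is a $\xi>0$ with the following property. Run the noisy p-delta rule with $\xi$-spread rates, from any initial weights, on an arbitrary sequence of $N\ge1/(\xi\eta_{\min})$ examples. Then there is a random variable $\mathcal R'\ge0$ with $\mathbb E\,\mathcal R'\le\delta$ such that, for all teachers simultaneously,*

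$$\frac1N\sum_{t<N}e_t\big(F^*(z_t)-F_t(z_t)\big)\le\frac1N\sum_{t<N}\Big(\frac{2|e_t|}{\mu\gamma}+2\chi(z_t)\Big)+\mathcal R'. \tag{6}$$

*Consequently,*

$$\frac1N\sum_{t<N}\operatorname{dist}(F_t(z_t),I_t)\le\frac1N\sum_{t<N}\Big(\operatorname{dist}(F^*(z_t),I_t)+2\chi(z_t)\Big)+\frac2{\mu\gamma}+\mathcal R'. \tag{7}$$

**Proof.** Define

$$\ell_e(u)=\begin{cases}\mu\gamma+|u|&\text{if }\operatorname{sgn}u=-e,\\ \mu(\gamma-|u|)_+&\text{otherwise.}\end{cases}$$

The sum $\sum_i\ell_e(\alpha_i\cdot z)$ is the error function of Auer et al. (2008, Section 5.1). For fixed $e$, the function $\ell_e$ is continuous, and $\ell_e'=-g_e$ outside $\{0,\pm\gamma\}$. Hence Theorem 3.1 applies with

$$\Omega=S\times\{-1,0,1\},\qquad \ell(\alpha,(z,e))=\ell_e(\alpha\cdot z),\qquad b(\alpha,(z,e))=g_e(\alpha\cdot z)\,z .$$

The signal $e_t$ depends on the current weights, which that theorem allows. We apply it with accuracy $\mu\gamma\delta/2$ and put $\mathcal R'=2\mathcal R/(\mu\gamma)$.

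Let $w_e(u)=(|e|-e\operatorname{sgn}u)/2$ be the indicator of $\operatorname{sgn}u=-e$. By inspection,

$$w_e(u)\le\frac{\ell_e(u)}{\mu\gamma}\le w_e(u)+\frac{|e|}{\mu\gamma}+\mathbf 1[|u|<\gamma].$$

As in the usual proofs of margin bounds, we use the left inequality for the network and the right one for the teacher. This gives

$$\begin{aligned}e\big(F^*(z)-F(z)\big)&=\frac2n\sum_iw_e(\alpha_i\cdot z)-2\int w_e(\alpha\cdot z)\,d\nu^*\\&\le\frac2{\mu\gamma}\Big(\frac1n\sum_i\ell_e(\alpha_i\cdot z)-\int\ell_e(\alpha\cdot z)\,d\nu^*\Big)+\frac{2|e|}{\mu\gamma}+2\chi(z).\end{aligned}$$

The time average of the large bracket is at most $\mathcal R$. This proves (6). Inequality (7) follows because $-e_t$ is a subgradient of the convex function $\operatorname{dist}(\cdot,I_t)$ at $F_t(z_t)$. ■

The term $2/(\mu\gamma)$ can be made as small as desired by increasing $\mu$. If each input has, given the past, a density at most $D$ with respect to $\sigma$, then (2) gives $\mathbb E\chi(z_t)\le D\gamma\sqrt d$ for every fixed teacher. For small $\gamma$ the rule then competes in expectation with every parallel perceptron, whether or not it has a margin.

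### 4.2. Finitely many errors

We say that a teacher solves an example *with slack* $\theta>0$ if

$$\chi(z)\le\theta/8\qquad\text{and}\qquad\big(F^*(z)-\theta,\;F^*(z)+\theta\big)\subseteq I .$$

Consider a parallel perceptron whose $k$ gates all have margin $\gamma$ on the example. If $k$ is odd and it classifies correctly, it has slack $1/k$. If it meets a regression target within $\varepsilon/2$, it has slack $r\varepsilon/2$.

**Corollary 4.2** (*Convergence Theorem for Parallel Perceptrons*). *Assume that some teacher solves all examples with slack $\theta$, and that $\mu\gamma\ge8/\theta$. Choose $T$, the rates and $N$ as in Theorem 4.1 for $\delta=\theta/4$. Then, for all initial weights and arbitrary infinite sequences of examples, the error-driven rule makes $jN$ or more errors with probability at most $2^{-j}$, for $j=1,2,\dots$. In particular, the number of errors is almost surely finite, and its expectation is at most $2N$.*

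**Proof.** Consider the subsequence of examples on which errors occur. If it is finite, continue it by further steps of the ordinary noisy rule on any fixed example. No noise is used between two errors. Hence each element of this sequence is determined before the noise of the corresponding update is drawn, and Theorem 4.1 applies.

At an error we have $e_t(F^*(z_t)-F_t(z_t))\ge\theta$. If at least $N$ errors occur, then (6) gives $\theta\le\theta/4+\theta/4+\mathcal R'$. By Markov's inequality this has probability at most $1/2$. Since the initial weights were arbitrary, the argument can be repeated after every $N$ errors. ■

For the version that also adapts when $e=0$, the same computation bounds the frequency of errors. If $\chi=0$ on all examples, its expectation is at most $2\delta/\theta$, where $\delta$ may be chosen freely.

**Corollary 4.3** (*Universal Learning Theorem for Parallel Perceptrons*). *Let $D\subset\mathbb R^{d-1}$ be compact, let $h_0:D\to[-1,1]$ be continuous, and let $\varepsilon>0$. Present $x\in D$ as $z=(x,1)/\|(x,1)\|$, with a target $o\in[-1,1]$ such that $|o-h_0(x)|\le\varepsilon/4$. There are $r,\gamma,\mu,T$ and $\xi$ for which the error-driven rule with $\xi$-spread rates almost surely has $|\hat o-o|>\varepsilon$ only finitely often. This holds for all initial weights and arbitrary sequences of such examples.*

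**Proof.** The inputs $z$ form a compact subset of an open hemisphere. Extend $h_0$ as an odd function to the antipodal set. By the Weierstrass theorem it is a uniform limit of odd polynomials. These are linear combinations of odd powers $(w\cdot z)^j$.

By Lemma 2.1 there is therefore an odd $a\in L^2(\sigma)$ such that $h(z)=\langle f_z,a\rangle$ is within $\varepsilon/8$ of $h_0$. After truncating $a$ at a high level, we may assume that $a$ is bounded and $|h-h_0|\le\varepsilon/4$.

Let $r=1/\max(1,\|a\|_\infty)$, and let the teacher have density $1+ra$. Then $F^*=rh$, and $\chi\le2\gamma\sqrt d$ by (2). Put $\theta=r\varepsilon/2$ and $\gamma=\theta/(16\sqrt d)$. The teacher solves all examples with slack $\theta$, so Corollary 4.2 applies. ■

### 4.3. Equal learning rates do not suffice

One might suspect that small rates are enough in Theorem 4.1. The next theorem shows that the spread is needed, even if there is only one input.

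**Theorem 4.4.** *Consider regression with $r=1$ and $\varepsilon=0$. Let $\gamma\le1/2$, $\mu\ge5$ and $\delta>0$. Let $T$ be sufficiently small, and then $\eta$ sufficiently small. Assume that a fraction $\xi$ of the rates lies in $(\eta/2,\eta]$. Then there is a random sequence of examples $(z,o_t)$, independent of the network, for which*

$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E|\hat o_t-o_t|\ge\frac23(1+\xi)-\delta ,$$

*whereas the single perceptron with weight vector $-z$ has long-run expected loss at most $\frac23+\delta$.*

**Proof.** Divide time into periods of $\lceil T^{-3}/\eta\rceil$ steps. During the first $\lceil T^{-2}/\eta\rceil$ steps of each period the target is $+1$. The remaining targets are independent, and equal $+1$ with probability $1/3$ and $-1$ otherwise. The first parts take up a fraction $O(T)$ of the time, which proves the claim about $-z$.

The signal equals $o_t$ unless all perceptrons output $o_t$. In that case $g_0$ and $g_{o_t}$ agree for all of them. So every perceptron is always updated with $g_{o_t}$.

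Take a perceptron with $\eta_i\in(\eta/2,\eta]$, and let $u=\alpha_i\cdot z$. Let $\bar g$ be the mean of $g_{o_t}(u)$ over the next target. By (4), the expected increment of a smooth function $\psi(u)$ is $\eta_i\mathcal L\psi+O(\eta^2)$, where

$$\mathcal L\psi=T(1-u^2)\psi''+\big(\bar g\,(1-u^2)-T(d-1)u\big)\psi' .$$

We may assume $Td\le1/4$. In the first part of a period we have $\bar g\ge1$ for $u<\gamma$. There $\mathcal Lu\ge T$, as one checks separately for $u\le-1/2$ and for $|u|<1/2$. For small $\eta$, the expected increase of $u$ is therefore at least $\eta T/4$ per step until $u\ge\gamma$. By optional stopping and Markov's inequality, this level is reached during the first part with probability at least $1-8T$.

Now take $\psi(u)=e^{-u/(4T)}$. On $[0,\gamma)$ we have $\bar g\ge(\mu-2)/3\ge1$ in both parts of the period, and hence $\mathcal L\psi\le0$. On $[\gamma,1]$ we have $|\bar g|\le1$, and hence $\mathcal L\psi\le e^{-\gamma/(4T)}/T$. Moreover $\psi\ge1$ for $u\le0$. By optional stopping, the probability of passing from $u\ge\gamma$ to $u<0$ before the period ends is at most

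$$e^{-\gamma/(4T)}+2T^{-3}\big(e^{-\gamma/(4T)}/T+O(\eta)\big).$$

This tends to zero if first $\eta\to0$ and then $T\to0$. So, with probability close to one, the perceptron outputs $+1$ throughout the random part of the period.

Since $o_t=\pm1$, the loss $|\hat o_t-o_t|$ is the average of the losses of the individual perceptrons. In the random part, the output $+1$ has expected loss $4/3$ and the output $-1$ has expected loss $2/3$. The theorem follows. ■

With a common rate ($\xi=1$), the network thus does worse than random guessing, however many perceptrons it contains.

## 5. Polynomial bounds under strong noise

Theorem 4.1 holds for every ratio $r$, including $r=1$, where almost every perceptron may have to find the right weights. If $r$ is small, or if only the sign of the vote matters, a slight bias in an almost uniform population is enough. In this case one can use strong noise, a common rate, and the value $\mu=1$ from the experiments of Auer et al.

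The proof computes the linear response of the population. For smooth networks trained on a fixed sample, a corresponding time-dependent kernel was derived by Avidan, Li, and Sompolinsky (2023) with methods of statistical physics. In this section $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 5.1.** *Let $\mu=1$, $B\ge1$ and $0<\delta\le1/2$. There are $\gamma,T,r$, a common rate $\eta$, and integers $N_0\le N\le(B/\delta)^C\log d$, depending only on $B$, $\delta$ and $d$, with the following property. Let $Z\subset S$ be finite, and let*

$$n\ge(B/\delta)^C\log d\,\log(d|Z|).$$

*For all initial weights and arbitrary sequences of examples with inputs in $Z$, with probability at least $1-\delta$,*

$$\frac1N\sum_{t=N_0}^{N_0+N-1}e_t\Big(h(z_t)-\frac{F_t(z_t)}r\Big)\le\delta\qquad\text{for all }h\in\mathcal H_B. \tag{8}$$

**Proof.** Let $\lambda=c\delta/B^2$ for a small absolute constant $c$. Put $\zeta=\lambda^6$, $\kappa=\lambda^{12}$, and

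$$\gamma=\frac{\lambda^4}{\sqrt d},\qquad T=\frac{\pi}{\zeta\sqrt K},\qquad \tau=\frac\kappa K,\qquad\eta=\frac\tau T,\qquad\beta=\frac\gamma{2T},\qquad r=\lambda\beta,$$

$$J=\big\lceil\kappa^{-1}\log(5d/\zeta^2)\big\rceil,\qquad N_0=2J,\qquad N=\lceil N_0/\lambda^6\rceil,\qquad N'=N_0+N .$$

Then $\eta\le\zeta$ and $\zeta^2/\beta=O(\lambda^2)$. The noise of one step is described by $Q=P_\tau$. The function $\Gamma$ is decreasing, has integral $\pi/(2\sqrt K)$, and satisfies $\Gamma(t+t')\le e^{-Kt'}\Gamma(t)$. Therefore

$$2\eta\sum_{j\ge1}\Gamma(j\tau)\le\zeta,\qquad \eta\sum_{j\ge1}\Gamma(j\tau/2)\le\zeta,\qquad \pi\Gamma(J\tau)\le\zeta^2,\qquad\eta\sum_{j>J}\Gamma(j\tau)\le\zeta^2. \tag{9}$$

*Step 1: The population can be replaced by a uniform one.*

Let $\nu_t(\phi)=\frac1n\sum_i\phi(\alpha_{i,t})$. For $\omega=(z,e)$ let $U_\omega:S\to S$ be the map given by steps (a) and (b), and put $D_\omega\psi=\psi\circ U_\omega-\psi$. For bounded $\phi$ and $t\ge J$, telescoping gives

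$$\nu_t(\phi)=\nu_{t-J}(Q^J\phi)+\sum_{j=1}^J\nu_{t-j}\big(D_{\omega_{t-j}}Q^j\phi\big)+M_t(\phi), \tag{10}$$

where

$$M_t(\phi)=\frac1n\sum_{j=1}^J\sum_{i=1}^n\Big[(Q^{j-1}\phi)(\alpha_{i,t-j+1})-(Q^j\phi)(U_{\omega_{t-j}}\alpha_{i,t-j})\Big].$$

Ordered by time and then by $i$, this is a sum of $nJ$ martingale differences of size at most $2\|\phi\|_\infty/n$. By Azuma's inequality, $|M_t(\phi)|\le\zeta^2\|\phi\|_\infty$ except with probability $2e^{-n\zeta^4/(8J)}$.

We require this bound for $J\le t<N'$, and for all functions $f_x$ and $D_\omega Q^jf_x$ with $x\in Z$, $\omega\in Z\times\{-1,0,1\}$ and $1\le j\le J$. These are at most $8NJ|Z|^2$ conditions. For large enough $C$, they all hold with probability at least $1-\delta$. The rest of the proof is deterministic.

By (1) and (9), the function $Q^J\phi$ is uniformly within $\zeta^2\|\phi\|_\infty$ of $\int\phi\,d\sigma$. The map $U_\omega$ moves points by an angle of at most $2\eta$, so $\|D_\omega Q^j\phi\|_\infty\le2\eta\Gamma(j\tau)\|\phi\|_\infty$. Hence (10) shows, for the functions listed above and $J\le t<N'$, that

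$$\Big|\nu_t(\phi)-\int\phi\,d\sigma\Big|\le3\zeta\|\phi\|_\infty .$$

Insert this estimate into the sum in (10) for $\phi=f_x$. For $N_0\le t<N'$ we obtain

$$F_t(x)=\sum_{j=1}^J\int D_{\omega_{t-j}}Q^jf_x\,d\sigma+O(\zeta^2). \tag{11}$$

*Step 2: The vote is a moving average of the signals.*

Let $\partial$ denote differentiation along the rotations of a fixed plane. It commutes with $P_t$, and $|\partial\psi|\le|\nabla\psi|$. Since $\partial^2P_t=\partial P_{t/2}\,\partial P_{t/2}$, the second derivative of $Q^jf_x$ along any great circle is at most $\Gamma(j\tau/2)^2$ in absolute value. Taylor expansion gives

$$D_\omega Q^jf_x=\eta\,g_e(\alpha\cdot z)\,z\cdot\nabla Q^jf_x+O\big(\eta^2\Gamma(j\tau)+\eta^2\Gamma(j\tau/2)^2\big).$$

By (9) the remainders add up to $O(\zeta^2)$. The main term is at most $\eta\Gamma(j\tau)$ in absolute value, so we may also extend its sum to all $j\le t$ at the cost $\zeta^2$. By partial integration, the integral of the main term is $\eta\langle\ell_e(\alpha\cdot z),\Delta Q^jf_x\rangle$.

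Since $f_x$ is odd almost everywhere, only the odd part of $\ell_e$ contributes. For $\mu=1$ this part is $-\frac\gamma2e\big(\operatorname{clip}(u/\gamma)+u/\gamma\big)$. Put

$$v_t(\alpha)=e_t\big(\operatorname{clip}(\alpha\cdot z_t/\gamma)+\alpha\cdot z_t/\gamma\big),\qquad y_t=\sum_{j=1}^t(-\tau\Delta)Q^jv_{t-j}.$$

Then (11) becomes

$$F_t(x)/\beta=\langle f_x,y_t\rangle+O(\lambda^2). \tag{12}$$

For a sequence $w$ of odd functions, define the moving average

$$(\mathcal Aw)_t=\sum_{j=1}^t(1-Q)Q^{j-1}w_{t-j}.$$

On each eigenspace of $Q$ this is a convolution with nonnegative weights of sum at most one. So $\mathcal A$ does not increase $\sum_{t<t'}\|w_t\|^2$, for any $t'$. We have $y=\mathcal AVv$, where $V$ acts on the eigenspace with eigenvalue $q$ as multiplication by $q\log(1/q)/(1-q)$. This factor lies in $[q,1]$.

*Step 3: Moving averages have small regret.*

We claim that, for odd $w_t$ and odd $a$,

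$$\sum_{t<N'}\langle w_t,(\mathcal Aw)_t-a\rangle\ge-N'\|a\|^2-2\sum_{t<N'}\langle w_t,(1-Q)w_t\rangle. \tag{13}$$

It suffices to consider one coordinate in an eigenbasis, on which $1-Q$ acts as a number $p$. On odd functions $p\ge1-e^{-(d-1)\tau}\ge\kappa/2$. The coordinate $s_t$ of $(\mathcal Aw)_t$ satisfies $s_0=0$ and $s_{t+1}=s_t+p(w_t-s_t)$. Hence

$$\begin{aligned}\frac{(s_{t+1}-a)^2-(s_t-a)^2}{p}&=2(s_t-a)(w_t-s_t)+p(w_t-s_t)^2\\&\le2w_t(s_t-a)+\frac{a^2}2+p(w_t-s_t)^2 .\end{aligned}$$

Sum over $t<N'$, and use $\sum(w_t-s_t)^2\le4\sum w_t^2$ and $1/p\le N'$. This proves (13).

*Step 4: Comparison with the threshold gates.*

Let $x_t=e_tf_{z_t}$. The number $\langle f_z,(1-Q)f_z\rangle$ is twice the probability that one noise step changes the sign of $\alpha\cdot z$, for uniform $\alpha$. The mean square change of $\alpha\cdot z$ is $\frac2d(1-e^{-(d-1)\tau})\le2\tau$. By (2) and Chebyshev's inequality, the probability is at most $w\sqrt d+2\tau/w^2$ for every $w>0$. Taking $w^3=\tau/\sqrt d$ yields

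$$\|(1-V)x_t\|^2\le\langle x_t,(1-Q)x_t\rangle\le6(\tau d)^{1/3}=O(\lambda^4). \tag{14}$$

Let $\Pi$ be the projection onto linear functions. Then $\Pi f_z=c_d\,\alpha\cdot z$ with $c_d=d\int|\alpha\cdot z|\,d\sigma$. The second moment of $\alpha\cdot z$ is $1/d$ and its fourth moment is at most $3/d^2$, so Hölder's inequality gives $c_d\ge\sqrt{d/3}$. By (2), the function $\operatorname{clip}(\alpha\cdot z/\gamma)$ has distance at most $\lambda^2$ from $f_z$. Together with (14), this shows that

$$Vv_t=x_t+\Lambda\,\Pi x_t+x_t',\qquad 0\le\Lambda\le2\lambda^{-4},\qquad\|x_t'\|=O(\lambda^2),$$

where $\Lambda$ does not depend on $t$.

Given $h\in\mathcal H_B$, choose an odd $a$ with $\langle f_z,a\rangle=\lambda h(z)$ and $\|a\|\le\lambda B$. We treat the three parts of $Vv_t$ in turn.

- By (13) and (14), $\sum_{t<N'}\langle x_t,(\mathcal Ax)_t-a\rangle\ge-O(\lambda^2B^2N')$.
- On linear functions $1-Q\le2\kappa$. So (13) with $a=0$ gives $\Lambda\sum_{t<N'}\langle x_t,(\mathcal A\Pi x)_t\rangle\ge-4\Lambda\kappa N'\ge-8\lambda^8N'$.
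- Since $\mathcal A$ is a contraction, $\sum_{t<N'}\langle x_t,(\mathcal Ax')_t\rangle\ge-O(\lambda^2N')$.

Thus $\sum_{t<N'}\langle x_t,a-y_t\rangle\le O(\lambda^2B^2N)$. Since $\|v_t\|\le2\lambda^{-4}$, the terms with $t<N_0$ contribute at most $O(N_0\lambda^{-4})=O(\lambda^2N)$ in absolute value. Remove them, insert (12), and divide by $\lambda N$. The left side of (8) is then at most $O(\lambda B^2)$, which is at most $\delta$ for small $c$. ■

**Corollary 5.2.** *Let $k$ be odd, and let the finite set $Z\subset S$ be classified by the majority of perceptrons $\alpha_1^*,\dots,\alpha_k^*\in S$. Assume that $|\alpha_j^*\cdot z|\ge\gamma_*$ for all $j$ and all $z\in Z$. Put $M=(2k)^{C/\gamma_*}\log d$, and let $n\ge M\log(d|Z|)$. There are parameters, depending only on $k$, $\gamma_*$ and $d$, for which the error-driven rule with $\mu=1$ and a common rate makes at most $M$ errors in expectation. This holds for all initial weights and arbitrary infinite sequences from $Z$.*

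**Proof.** We approximate the sign function by a polynomial, following Shalev-Shwartz, Shamir, and Sridharan (2011) and Goel and Klivans (2019). There is an odd polynomial $P$ of degree $D=O(\gamma_*^{-1}\log(2k))$ with $|P|\le1$ on $[-1,1]$ and

$$|P(u)-\operatorname{sgn}u|\le\frac1{4k}\qquad\text{for }\gamma_*\le|u|\le1$$

(see, e.g., Gilyén, Su, Low, & Wiebe, 2019). Expansion in Chebyshev polynomials shows that the absolute values of its coefficients have sum at most $3^{D+1}$. By Lemma 2.1, the function $h(z)=2\sum_jP(\alpha_j^*\cdot z)$ lies in $\mathcal H_B$ for some $B=(2k)^{O(1/\gamma_*)}$. It satisfies $o\,h(z)\ge1$ on every example.

At an error we have $e_t=o_t$ and $e_tF_t(z_t)\le0$, so the corresponding term in (8) is at least one. Apply Theorem 5.1 with $\delta=1/2$ to the subsequence of errors, as in Corollary 4.2. From any state, the probability of $2N$ further errors is at most $1/2$. The expected number of errors is therefore at most $4N$. ■

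**Remark 5.3.** (a) For Boolean inputs and a fixed margin $\gamma_*$, both the size of the network and the number of errors are polynomial in $k$ and $d$. The exponent $O(1/\gamma_*)$ has the same form as for the centralized kernel algorithm of Goel and Klivans (2019). Daniely, Mehalel, and Mossel (2025) obtain far smaller mistake bounds, but by a weighted majority over a very large class of experts, not by a local rule.

(b) The term $\operatorname{clip}(\alpha\cdot z_t/\gamma)$ in $v_t$ comes from the margin updates. The classical delta rule contributes only the linear term. So in this regime it is the margin that allows a nonlinear function to be learned.

## 6. Discussion

We have shown that a common signal with three values suffices to train a layer of hard threshold gates, from any initial weights and for any order of the examples. The clear margin was introduced by Auer et al. to stabilize the outputs. In both of our convergence proofs it also carries the credit assignment.

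Since the parameters are constant and the initial weights are arbitrary, the theorems apply afresh to every window of time. The network therefore recovers after a change of the target or a corruption of its weights. The inputs may also be delayed samples of one time series. Corollary 4.3 then covers every filter with values in $[-1,1]$ that is a uniform limit of continuous functions of finitely many such bounded samples. This gives a learning counterpart to the approximation of fading memory filters in Theorem 2.4 of Auer et al. (2008).

Spontaneous changes of biological synapses are substantial (Dvorkin & Ziv, 2016), and analog devices differ from one another. Our results show that such imperfections can in principle supply what the deterministic rule lacks. They do not show that realistic amounts are sufficient. We have no explicit bound on $\xi$, and $\xi$-spread rates require at least $1/\xi$ perceptrons and a ratio of at least $2^{1/\xi-2}$ between the extreme rates. The exponents in Section 5 are also large. It remains open how much spread is needed for independent examples, and what can be guaranteed for the small noise-free networks that performed well in the original experiments.
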